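# On the Fastest Possible Uniform Convergence of Local Time for Controlled Ergodic Diffusions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how fast the empirical density of a one-dimensional ergodic diffusion can be made to converge to the invariant density, uniformly on a given compact interval, by adding a drift that depends on the past. If the added drift has bounded $p$-th moment in time average for some $p>1$, the almost sure rate cannot be better than $(\log t)^{3/2}/t$. If only its first moment is bounded, the rate cannot be better than $(\log t)/t$. When the diffusion coefficient is bounded above and below and the original drift points uniformly inward at infinity, both rates are attained. The first is attained by an arbitrarily small bounded perturbation.

*Mathematics Subject Classification:* 60J55, 60J60, 93E20, 11K38.
*Keywords and Phrases:* Ergodic diffusions, local time, irregularities of distribution, Brownian sheet, Riesz products.

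## 1 Introduction

Let $X$ be an ergodic diffusion with coefficients $b$ and $\sigma$, invariant density $\pi$ and local time $L$. Van Zanten (1999) proved, under moment conditions, that the empirical density $\pi_t=2L_t/(t\sigma^2)$ converges to $\pi$ in probability, uniformly on compact intervals. His proof uses the Tanaka-Meyer formula to split $L_t(x)$ into a Brownian integral and a drift integral, which are then estimated separately. The Brownian integral has size $\sqrt t$ and is rough in $x$, while the drift integral has bounded variation in $x$.

We ask how much of the first integral can be cancelled by the second if the drift is allowed to remember the past. So we consider the equation

$$dX_t=b(X_t)\,dt+\sigma(X_t)(dW_t+u_t\,dt) \tag{1}$$

with an adapted control $u$, and we look for the best almost sure rate at which

$$\Delta_t=\sup_{|x|\le A}|\pi_t(x)-\pi(x)|$$

can tend to zero. The answer depends on how the size of $u$ is measured. Under a bound on the time average of $|u|^p$, or on $|u|$ itself if $p=\infty$, the best rate is

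$$\frac{(\log t)^{\alpha(p)}}{t},\qquad\text{where}\quad \alpha(1)=1\quad\text{and}\quad\alpha(p)=\tfrac32\ \text{ for }1<p\le\infty. \tag{2}$$

The lower bound holds for every control (theorem 5.1). The upper bound requires the tail condition (16) on $b$ and $\sigma$ (theorem 5.3). If the control has size at most $\kappa\le1$, the best constant in front of (2) is of order $1/\kappa$. The lower bound concerns the worst time up to a given horizon, and we make no claim about the best error at one prescribed time.

Without control the standard rate is $t^{-1/2}$. Van der Vaart and Van Zanten (2005) give a necessary and sufficient condition for the corresponding central limit theorem, and Aeckerle-Willems and Strauch (2021) give nonasymptotic bounds. It is known that memory can help. On a finite state space, Ding and Anantharam (2026) obtain errors $O(\sqrt{\log t}/t)$ with a self-avoiding walk. Self-repelling diffusions are studied by Benaïm and Gauthier (2017) and by Holbach and Raimond (2023), the latter with polynomial rates for smooth test functions. We know of no earlier sharp result for the density itself, where all spatial scales have to be controlled at once. Theorem 5.1 is a counterpart for local time of the theorem of Schmidt (1972) on irregularities of distribution. The closest discrete control problem is the online thinning of independent points, see Dwivedi et al. (2019), Smirnov and Vershynin (2025) and Lei (2026).

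We borrow several tools. The white noise that reduces our question to one about the Brownian sheet was introduced, for perturbed reflecting Brownian motion, by Aïdékon, Hu and Shi (2020). Our lower bound for the sheet uses the Riesz product method of Halász (1981) and Temlyakov (1995). For $p\ge2$ that bound is essentially contained in the small ball theorem of Talagrand (1994), combined with Kuelbs and Li (1993). For the upper bounds we balance Haar coefficients, as Dwivedi et al. (2019) do. To reach the sharp exponents we multiply the corrections belonging to different scales instead of adding them, and we do so causally. The complex product used for bounded controls goes back to Salem and Zygmund (1947).

Section 2 describes the model and its connection with the Brownian sheet. Sections 3 and 4 contain the lower and upper bounds for the sheet. In section 5 we transfer them to local time, and section 6 gives consequences for density estimators and time averages.

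## 2 Setup and preliminaries

We assume that $b$ and $\sigma>0$ are locally Lipschitz with linear growth, and that the diffusion (1) with $u=0$ is positive recurrent. Its invariant law $\mu$ then has a positive, locally Lipschitz density $\pi$, and

$$(\sigma^2\pi)'=2b\pi. \tag{3}$$

A *controlled diffusion* is a solution of (1) on some filtered probability space, with arbitrary initial law, where $W$ is a Brownian motion and $u$ is progressively measurable with locally integrable paths. The size of the control is the random variable

$$\|u\|_p=\limsup_{t\to\infty}\Big(\frac1t\int_0^t|u_s|^p\,ds\Big)^{1/p}\quad(p<\infty),\qquad \|u\|_\infty=\sup_t|u_t|.$$

The local time is normalized as in Karatzas and Shreve (1991), so that $\pi_t=2L_t/(t\sigma^2)$ is the density of the empirical measure of $X$ on $[0,t]$. The number $A>0$ is fixed. Positive constants $c,C$ may change from line to line.

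We work in natural scale. Put

$$\rho=\int_{-A}^A\frac{dx}{\sigma^2\pi},\qquad S(x)=\frac1\rho\int_{-A}^x\frac{dz}{\sigma^2\pi},\qquad \psi=\sigma S',\qquad Y=S(X).$$

Then $S$ maps $[-A,A]$ onto $[0,1]$, and by (3)

$$dY=dM+v\,d\langle M\rangle,\qquad dM=\psi(X)\,dW,\qquad v=u/\psi(X).$$

Let $\Lambda_t(y)$ be the occupation density of $Y$ with respect to $d\langle M\rangle$. It is jointly continuous, because the drift of $Y$ is absolutely continuous with respect to $d\langle M\rangle$ (Revuz and Yor (1999), theorem VI.1.7). A change of variables gives

$$t\pi_t(x)=\rho\,\pi(x)\Lambda_t(S(x)). \tag{4}$$

We write $m_t$ and $m_t+O_t$ for the minimum and maximum of $\Lambda_t$ on $[0,1]$.

Let $\Gamma_s=(\Lambda_s(Y_s),Y_s)$. By the extended occupation formula (Revuz and Yor (1999), exercise VI.1.15), almost surely, for all $t$ and all Borel $G\ge0$,

$$\int_0^tG(\Gamma_s)\,d\langle M\rangle_s=\int_{\mathbb R}\int_0^{\Lambda_t(y)}G(r,y)\,dr\,dy. \tag{5}$$

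The following construction will always be applied to a bounded time interval. After that interval we let $Y$ continue as an independent Brownian motion, with $v=0$, so that $\Lambda_\infty\equiv\infty$. For $G\in L^2(\mathbb R_+\times(0,1])$ define

$$B(G)=\int_0^\infty G(\Gamma_s)\,dM_s .$$

By (5) this integral has the deterministic quadratic variation $\|G\|_2^2$. It is therefore centered normal with that variance, and $B$ is a white noise, whatever the control. We denote by $B(r,y)$ the continuous version of the Brownian sheet $B(1_{[0,r]\times(0,y]})$. For integers $r\ge0$ and dyadic $y\in[0,1]$ put

$$N_t(r,y)=\int_0^t1_{(r,\infty)\times(0,y]}(\Gamma_s)\,dM_s .$$

**Lemma 2.1.** *Almost surely, for all $t$, all integers $0\le r\le m_t$ and all dyadic $y\in[0,1]$,*

$$\Big|\frac{\Lambda_t(y)-\Lambda_t(0)}2-B(r,y)-N_t(r,y)-\int_0^t1_{(0,y]}(Y_s)v_s\,d\langle M\rangle_s\Big|\le1 .$$

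*Proof.* By Tanaka's formula at $y$ and at $0$, the first term differs from $\int_0^t1_{(0,y]}(Y)\,dY$ by at most $1$. The martingale part of this integral is $N_t(r,y)+\int_0^t1_{[0,r]\times(0,y]}(\Gamma)\,dM$. If $r\le m_t$, the quadratic variation of the last integral has reached its final value $ry$, so the integral equals $B(r,y)$. □

**Lemma 2.2.** *Let $N(y)$, for dyadic $y\in[0,1]$, be continuous local martingales starting at $0$, with $N(0)=0$ and $\langle N(y)-N(y')\rangle_\infty\le H|y-y'|$. Then, with an absolute constant $C$,*

$$\mathrm P\Big(\sup_{t,y}|N_t(y)|>C\sqrt{H\lambda}\Big)\le e^{-\lambda}\qquad\text{for all }\lambda\ge1.$$

*Proof.* Consider the $2^i$ increments between neighbouring multiples of $2^{-i}$. By the exponential martingale inequality, each of them ever exceeds $(2^{1-i}H(\lambda+2i+2))^{1/2}$ in absolute value with probability at most $2e^{-\lambda-2i-2}$. Sum the probabilities and the thresholds over $i\ge0$. □

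**Lemma 2.3.** *There is an absolute constant $C$ such that for large $R$ the following holds with probability at least $1-1/R$. For all integers $0\le r\le R$ and $1\le H\le R$, and all dyadic $y\in[0,1]$,*

$$|N_t(r,y)|\le C\sqrt{H\log R}\quad\text{whenever } m_t+O_t\le r+H,$$

$$|B(r',y)-B(r,y)|\le C\sqrt{H\log R}\quad\text{whenever } r\le r'\le r+H .$$

*Proof.* Stop $N(r,\cdot)$ when $m_t+O_t$ first exceeds $r+H$. By (5), lemma 2.2 applies to the stopped martingales. It also applies to the increments of $B$, with $r'$ as time. Take $\lambda=5\log R$ and sum over $r$ and $H$. □

For a function $U$ on $\mathbb R_+\times[0,1]$ we write from now on

$$V(r,y)=\int_0^r\int_0^yU(r',y')\,dy'\,dr' .$$

The next two sections determine how small $B+V$ can be made.

## 3 A lower bound for the Brownian sheet

Let $\chi$ take the values $1,-1,-1,1$ on the four quarters of $[0,1)$, and let $\omega(x)=\int_0^x\chi$. Then $\omega(1)=0$, $\int\omega=0$ and $\int\omega^2=1/48$. For an interval $I$, let $\chi_I$ and $\omega_I$ be these functions transported affinely to $I$ and extended by zero. Let $\mathcal J_k$ be the partition of $[0,1)$ into intervals of length $100^{-k}$.

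**Lemma 3.1.** *Let $F_k=\sum_{J\in\mathcal J_k}\theta_J\omega_J$ with $|\theta_J|\le1$. Then $\|F_1+\dots+F_n\|_{L^q[0,1]}\le C_q\sqrt n$ for every $q<\infty$.*

*Proof.* Let $E_l$ denote averaging over the intervals of $\mathcal J_l$. We have $E_kF_k=0$ and $|F_k-E_{k+i}F_k|\le100^{-i}$. Hence $F_k=\sum_{i\ge0}(E_{k+i+1}-E_{k+i})F_k$. For fixed $i$, the summands form a martingale difference sequence in $k$, bounded by $100^{-i}$. Apply Azuma's inequality and sum over $i$. □

**Theorem 3.2.** *For $1\le p<\infty$ there is a $c_p>0$ with the following property. For every $\kappa>0$ and all large $R$, with probability at least $1-1/R$, every function $U$ with $\int_0^R\int_0^1|U|^p\le\kappa^pR$ satisfies*

$$\sup_{r\le R,\ y\le1}|B+V|\ge \frac{c_p}{\kappa}(\log R)^{\alpha(p)} .$$

*Proof.* Write $\alpha=\alpha(p)$. Put $n=\lfloor(\log R)/10\rfloor$ and $\sqrt a=\varepsilon n^{\alpha-1}/\kappa$, where $\varepsilon=\varepsilon(p)$ is chosen below. Let $R'$ be the largest multiple of $a100^n$ not exceeding $R$. For large $R$ we have $R'\ge R/2$. For $1\le j\le n$ let $\mathcal I_j$ be the partition of $[0,R')$ into intervals of length $a100^j$. For fixed $1\le j\le k\le n$ the variables

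$$\xi_{IJ}=48\,B(\omega_I\otimes\omega_J)/\sqrt{|I||J|},\qquad I\in\mathcal I_j,\ J\in\mathcal J_k,$$

are independent and standard normal, and there are at least $R'/a$ of them. So outside an event of probability $2n^2e^{-cR'/a}\le1/R$, the average of their absolute values lies in $[1/2,1]$ for every such pair $j,k$. We assume that this is the case.

Define

$$f_j=\sum_{I\in\mathcal I_j,\,J\in\mathcal J_j}\operatorname{sgn}(\xi_{IJ})\,\chi_I\otimes\chi_J,\qquad \Phi=\prod_{j=1}^n(1+f_j)-1 .$$

Then $\Phi=\sum_{j\le k}\Phi_{jk}$, where $\Phi_{jj}=f_j$ and $\Phi_{jk}=f_jf_k\prod_{j<l<k}(1+f_l)$ for $j<k$. If $j<k$, $I\in\mathcal I_j$ and $J\in\mathcal J_k$, then on $I\times J$ we have $f_j=\pm\chi_I$ and $f_k=\pm\chi_J$, and the intermediate $f_l$ are constant. Hence

$$\Phi_{jk}=\sum_{I\in\mathcal I_j,\,J\in\mathcal J_k}\beta_{IJ}\,\chi_I\otimes\chi_J,\qquad|\beta_{IJ}|\le2^{k-j}.$$

In particular $\iint\Phi=0$. Since $\Phi\ge-1$, it follows that $\iint|\Phi|\le2R'$.

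Let $\varphi=\sum\beta_{IJ}|I||J|\,\omega_I\otimes\omega_J$, summed over all these rectangles. Fubini's theorem, applied term by term, gives

$$\iint\Phi\,(B+V)=\frac1{48}\sum\beta_{IJ}(|I||J|)^{3/2}\xi_{IJ}+\iint\varphi U. \tag{6}$$

A rectangle with $k-j=m$ has area $a100^{-m}$. The first term on the right of (6) is therefore at least

$$\frac{R'n\sqrt a}{48}\Big(\frac12-\sum_{m\ge1}5^{-m}\Big)=\frac{R'n\sqrt a}{192}.$$

For fixed $r$, the part of $\varphi(r,\cdot)$ with $k-j=m$ is $a50^{-m}$ times a sum as in lemma 3.1. So $|\varphi|\le Can$, and $\|\varphi(r,\cdot)\|_{L^q}\le C_qa\sqrt n$ for $q<\infty$. By Hölder's inequality, the second term in (6) is at most $C_p\kappa an^{2-\alpha}R'$ in absolute value, both for $p=1$ and for $p>1$. We conclude that

$$2\sup|B+V|\ge\frac{n\sqrt a}{192}-C_p\kappa an^{2-\alpha}=\Big(\frac\varepsilon{192}-C_p\varepsilon^2\Big)\frac{n^\alpha}\kappa .$$

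It remains to take $\varepsilon$ small. □

## 4 Causal approximation of the Brownian sheet

We call a jointly measurable field $U$ *causal* if $U(r,\cdot)$ is a Borel functional of the restriction of the sheet to $[0,r]\times[0,1]$. All constants in this section are absolute.

Fix a large integer $n$. The Haar function of level $0$ is $1_{[0,1)}$, and we put $w_0=1$. The Haar functions of level $k\ge1$ equal $1$ on the left half and $-1$ on the right half of a dyadic interval of length $w_k=2^{1-k}$. Given $y\in[0,1)$, we denote by $h_k$ the Haar function of level $k$ whose support $J_k$ contains $y$. For a Haar function $h$ put

$$c_h(r)=B(1_{[0,r]}\otimes h)+\int_0^r\int_0^1U(r',y')h(y')\,dy'\,dr' .$$

We want to bound

$$\Sigma=\sup_{r\le2^{n/2},\ y}\ \sum_{k=0}^n|c_{h_k}(r)| .$$

An event is called *likely* if its complement has probability $O(e^{-n})$. If $\xi_0,\dots,\xi_n$ are independent and $\mathrm Ee^{c\xi_k}\le C$, then Markov's inequality gives a constant $C'$ with $\mathrm P(\sum\xi_k>C'n)\le e^{-3n}$. So for any collection of $O(4^n)$ such sums, it is likely that all are at most $C'n$. The same is true if the exponential moments are bounded conditionally along a filtration to which the summands are adapted.

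**Lemma 4.1.** *There is a causal $U$ with $|U|\le C$ for which $\Sigma\le Cn^{3/2}$ is likely.*

*Proof.* At level $k$, divide $\mathbb R_+$ into blocks $I_0,I_1,\dots$ of length $n/w_k$. For $j<k$, a block of level $k$ consists of $w_j/w_k\ge2^{k-j-1}$ blocks of level $j$. For $h$ of level $k$ put

$$\gamma_{h,q}=n^{-1/2}B(1_{I_q}\otimes h),\qquad\gamma^*_{h,q}=n^{-1/2}\sup_{r\in I_q}|B(1_{I_q\cap[0,r]}\otimes h)| .$$

These pairs are independent and identically distributed, $\gamma_{h,q}$ is standard normal, and $\gamma^*_{h,q}\ge|\gamma_{h,q}|$ has Gaussian tails. Quantities with a negative block index are zero.

Given $(r,y)$, let $q_k$ be the index of the block of level $k$ that contains $r$, and set

$$f_k(r,y)=-n^{-1/2}\gamma_{h_k,q_k-1}\,h_k(y),\qquad P_k=\operatorname{Re}\prod_{j<k}(1+\mathrm if_j).$$

The function $P_k(r,\cdot)$ is constant on the support of each $h$ of level $k$. Let $d_{h,q}$ be the average of $P_k-1$ over $I_q\times\operatorname{supp}h$. Define

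$$e_k(r,y)=n^{-1/2}\gamma_{h_k,q_k-2}\,d_{h_k,q_k-1}\,h_k(y),$$

$$U^\circ=\operatorname{Im}\prod_{k=0}^n(1+\mathrm if_k)+\sum_{k=0}^ne_k=\sum_{k=0}^n(f_kP_k+e_k). \tag{7}$$

This field is causal. For fixed $r$, the $k$-th summand on the right is a combination of Haar functions of level $k$. By orthogonality, for $h$ of level at most $n$,

$$\int_{I_q}\int_0^1U^\circ h=\sqrt n\,\big(-\gamma_{h,q-1}(1+d_{h,q})+\gamma_{h,q-2}d_{h,q-1}\big).$$

These terms telescope. If $U=U^\circ$, the value of $c_h$ at the left endpoint of $I_q$ is

$$\sqrt n\,(\gamma_{h,q-1}-\gamma_{h,q-2}d_{h,q-1}). \tag{8}$$

The points $(r,y)$ with $r\le2^{n/2}$ produce $O(2^{3n/2})$ different sequences $(h_k,q_k)_{k\le n}$. So it is likely that at all these points

$$\sum_{k=0}^n\sum_{l=0}^2(\gamma^*_{h_k,q_k-l})^2\le Cn. \tag{9}$$

On this event every subproduct of $\prod(1+\mathrm if_k)$ has modulus at most $\exp(\frac12\sum f_k^2)\le C$ for $r\le 2^{n/2}$. We claim that it is also likely that at all these points

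$$\sum_{k=0}^nd_{h_k,q_k-1}^2\le C. \tag{10}$$

To prove the claim, fix $(r,y)$ and note that

$$P_k-1=-\sum_{j<k}f_jg_{jk},\qquad g_{jk}=\operatorname{Im}\prod_{j<l<k}(1+\mathrm if_l).$$

Let $\zeta_{jk}$ be the average of $(f_jg_{jk})(\cdot,y)$ over the block of level $k$ with index $q_k-1$. Then $d_{h_k,q_k-1}=-\sum_{j<k}\zeta_{jk}$. Let $\mathcal G_j$ be generated by the variables $\gamma_{h,q}$ of level at least $j$. The variable $\zeta_{jk}$ is $\mathcal G_j$-measurable. The function $g_{jk}(\cdot,y)$ is $\mathcal G_{j+1}$-measurable and constant on blocks of level $j$. Given $\mathcal G_{j+1}$, the variable $\zeta_{jk}$ is therefore centered normal, with variance

$$s_{jk}^2\le2^{1+j-k}n^{-1}\sup_{r'\le r}g_{jk}^2(r',y).$$

With the convention $0/0=0$, we have $\mathrm E[\exp(\zeta_{jk}^2/4s_{jk}^2)\mid\mathcal G_{j+1}]\le\sqrt2$. Taking $j$ in decreasing order, we see that it is likely that $\sum_j(\zeta_{j,j+m}/s_{j,j+m})^2\le Cn$ for all $1\le m\le n$ and all the points $(r,y)$. Together with (9) this gives $\sum_j\zeta_{j,j+m}^2\le C2^{-m}$. The triangle inequality in $\ell^2$ now yields (10).

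By (9), (10) and the Cauchy-Schwarz inequality, $\sum|e_k|\le C$. So the first expression in (7) shows that $|U^\circ|\le C_1$ for $r\le2^{n/2}$, with an absolute constant $C_1$. Let $U$ be $U^\circ$ truncated at $\pm C_1$. On the likely event the truncation has no effect for $r\le2^{n/2}$. Adding the contribution of the current block to (8), we get

$$|c_{h_k}(r)|\le C\sqrt n\sum_{l=0}^2\gamma^*_{h_k,q_k-l}.$$

Sum over $k$ and use (9) and the Cauchy-Schwarz inequality. □

If only the $L^1$ norm is restricted, a real product does better. Its higher order terms are no longer small, and we control them by feedback.

**Lemma 4.2.** *There is a causal $U$ with $|U|\le(17/16)^{n+1}$ and $\sup_r\int_0^1|U(r,y)|\,dy\le3$ for which $\Sigma\le Cn$ is likely.*

*Proof.* Let $\delta=1/16$ and $\Theta(x)=\max(-1,\min(x,1))$. Define

$$f_k(r,y)=-\delta\,\Theta(c_{h_k}(r))h_k(y),\qquad P_k=\prod_{j<k}(1+f_j),\qquad U=P_{n+1}-1=\sum_{k=0}^nf_kP_k .$$

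Fix $y$ and write $c_k=c_{h_k}$. By orthogonality, this implicit definition amounts to

$$c_k(r)=B(1_{[0,r]}\otimes h_k)-\delta\int_0^r\Theta(c_k)\,dQ_k,\qquad Q_k(r)=w_k\int_0^rP_k(s,y)\,ds. \tag{11}$$

Since $Q_k$ involves only lower levels and $\Theta$ is Lipschitz, these equations have a unique causal solution, found level by level. We have $P_{n+1}>0$ and $\int_0^1P_{n+1}\,dy=1+f_0$. This gives the stated bounds on $U$.

For $k\ge1$ we have $\int_{J_k}U(r,\cdot)=w_k(P_k(r,y)-1)$ and $1_{J_k}=\sum_{j<k}\pm(w_k/w_j)h_j$. Therefore

$$Q_k(r)=w_kr-B(1_{[0,r]\times J_k})+E_k(r),\qquad E_k=\sum_{j<k}\pm\frac{w_k}{w_j}c_j. \tag{12}$$

For $k=0$ we have $Q_0(r)=r$, and we put $E_0=0$.

Given $s$, let $s'\le s$ be the last time at which $|c_k|\le1$. On $(s',s]$ the function $\Theta(c_k)$ equals $\operatorname{sgn}c_k(s)$. So (11) and (12) give

$$|c_k(s)|\le1+\Xi_k(s',s)-\delta w_k(s-s')+\delta|E_k(s)|+\delta|E_k(s')|, \tag{13}$$

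where $\Xi_k(s',s)=|B(1_{[s',s]}\otimes h_k)|+|B(1_{[s',s]\times J_k})|$.

Now fix a positive integer $r\le2^{n/2}+1$, and put

$$x_k(s)=w_k(r-s),\qquad c_k^*=\sup_{s\le r}\big(|c_k(s)|-\sqrt{x_k(s)}\big)\ge0,\qquad\bar c_k=\sum_{j<k}\frac{w_k}{w_j}c_j^* .$$

Since $\sum_{j<k}\sqrt{w_k/w_j}\le4$, we have $|E_k(s)|\le\bar c_k+4\sqrt{x_k(s)}$ for $s\le r$. We insert this in (13). With $z=w_k(s-s')$, we use $\sqrt{x_k(s')}\le\sqrt{x_k(s)}+\sqrt z$ and $4\sqrt z\le z/2+8$. The result is

$$c_k^*\le\tfrac32+\tfrac18\bar c_k+G_k,\qquad G_k=\sup_{s'\le s\le r}\Big(\Xi_k(s',s)-\tfrac\delta2w_k(s-s')-\tfrac12\sqrt{x_k(s)}\Big).$$

As $\sum_{k>j}w_k/w_j\le2$, summation over $k$ gives

$$\sum_{k=0}^nc_k^*\le\frac43\sum_{k=0}^n\big(\tfrac32+G_k\big). \tag{14}$$

It remains to bound $\sum G_k$. The sets $K_k=J_k\setminus J_{k+1}$ are disjoint, and $1_{J_k}=2\cdot1_{K_k}\pm h_k$. Hence

$$\Xi_k(s',s)\le2|B(1_{[s',s]}\otimes h_k)|+2|B(1_{[s',s]\times K_k})| .$$

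Dividing the negative terms in $G_k$ equally between these two parts, we obtain $G_k\le G_k'+G_k''$. Each of the sequences $(G_k')$ and $(G_k'')$ has independent terms. By time reversal and scaling, every term is stochastically dominated by

$$G=\sup_{x,z\ge0}\Big(2|\beta(x+z)-\beta(x)|-\tfrac\delta4z-\tfrac14\sqrt x\Big),$$

where $\beta$ is a Brownian motion. Splitting according to the integer parts $i$ and $l$ of $x$ and $z$, we find for $\lambda\ge2$

$$\mathrm P(G>\lambda)\le\sum_{i,l\ge0}C\exp\Big(-c\,\frac{(\lambda+l+\sqrt i)^2}{l+2}\Big)\le Ce^{-c\lambda}.$$

So it is likely that (14) is at most $Cn$ for all $y$ and all the integers $r$. Finally, $|c_k(s)|\le c_k^*+1$ for $s\in[r-1,r]$. □

**Theorem 4.3.** *Let $p\in\{1,\infty\}$ and $0<\kappa\le1$. For all large $R$ there is a causal $U$, bounded by a deterministic constant, such that $\sup_r\|U(r,\cdot)\|_{L^p[0,1]}\le\kappa$ and*

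$$\mathrm P\Big(\sup_{r\le R,\ y\le1}|B+V|>\frac C\kappa(\log R)^{\alpha(p)}\Big)\le\frac1R .$$

*Proof.* Take $n=\lceil4\log R\rceil$, so that $2^{n/2}\ge R$, and let $U$ be given by lemma 4.1 or 4.2. If $y$ is a multiple of $2^{-n}$, the Haar expansion of $1_{[0,y)}$ involves only $h_0,\dots,h_n$, with coefficients at most $1$ in absolute value. For $y=1$ only $h_0$ occurs. So $|B+V|\le\Sigma$ at these $y$, for $r\le R$.

Between two neighbouring such points, $V$ varies by at most $2^{-n/2}\sup|U|\le C$. By lemma 2.2, rescaled, with $H=2^{-n/2}$ and $\lambda=3n$, it is likely that $B$ varies by at most $1$ on all these intervals. This proves the assertion with an absolute constant $C_2\ge1$ in place of $\kappa$.

For the general case put $\theta=\kappa/C_2$. Apply the result to the sheet $B'(r,y)=\theta B(r/\theta^2,y)$ to obtain $U'$, and set $U(r,y)=\theta U'(\theta^2r,y)$. Then $(B+V)(r,y)=\theta^{-1}(B'+V')(\theta^2r,y)$. □

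## 5 Optimal convergence of local time

We first show that no control improves on (2).

**Theorem 5.1.** *Let $1\le p\le\infty$. There is a $c=c(p,b,\sigma,A)>0$ such that for every controlled diffusion and every $\kappa>0$, almost surely on $\{\|u\|_p\le\kappa\}$,*

$$\limsup_{t\to\infty}\frac{t\Delta_t}{(\log t)^{\alpha(p)}}\ \ge\ \liminf_{T\to\infty}\frac{\sup_{t\le T}t\Delta_t}{(\log T)^{\alpha(p)}}\ \ge\ \frac c{\kappa+\kappa^2}.$$

*Proof.* The first inequality holds because $t\Delta_t$ is locally bounded. For the second we may assume $p<\infty$, since $\|u\|_2\le\|u\|_\infty$. Write $\alpha=\alpha(p)$ and put

$$R=\frac T{2\rho},\qquad D=\Big\lfloor\frac{\varepsilon(\log T)^\alpha}{\kappa+\kappa^2}\Big\rfloor .$$

Let $\mathcal E_T$ be the event that $\int_0^T|u_s|^p\,ds\le(2\kappa)^pT$ and that $|\Lambda_t(y)-t/\rho|\le D$ for all $t\le T$ and $y\in[0,1]$. We show that $\mathrm P(\mathcal E_T)\le2/R$ for large $T$, if $\varepsilon=\varepsilon(p,b,\sigma,A)$ is small. The theorem then follows from (4), the Borel-Cantelli lemma along $T=2^i$, and monotonicity in $T$.

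Construct $B$ from the time interval $[0,T]$. Suppose that $\mathcal E_T$ occurs, together with the event of lemma 2.3 for $2R$. Put $\tau_0=0$ and $\tau_q=\rho(q+1)D$ for $1\le q\le\lceil R/D\rceil$. These times are at most $T$, and $qD\le\Lambda_{\tau_q}\le(q+2)D$ on $[0,1]$.

The image under $Y$ of the measure $d\langle M\rangle$ on $(\tau_q,\tau_{q+1}]$ has density $\lambda_q=\Lambda_{\tau_{q+1}}-\Lambda_{\tau_q}$, and $\lambda_q\le3D$ on $[0,1]$. The image of $v\,d\langle M\rangle$ has a density $\bar v_q\lambda_q$, where $\bar v_q$ is a conditional average of $v$. Define

$$U(r,y)=\bar v_q(y)\lambda_q(y)/D\qquad\text{for }qD\le r<(q+1)D .$$

By Jensen's inequality, and because $\psi$ is bounded above and below on $[-A,A]$,

$$\int_0^R\int_0^1|U|^p\le3^{p-1}\int_0^T1_{[0,1]}(Y)|v|^p\,d\langle M\rangle\le(C\kappa)^pR .$$

Moreover $V(qD,y)=\int_0^{\tau_q}1_{(0,y]}(Y)v\,d\langle M\rangle$. Lemmas 2.1 and 2.3, with $t=\tau_q$, $r=qD$ and $H=2D$, give

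$$|B+V|\le1+D+C\sqrt{D\log T} \tag{15}$$

on the lines $r=qD$, first for dyadic $y$ and then for all $y$ by continuity. Between these lines $V$ is linear in $r$. By the second part of lemma 2.3, the bound (15) therefore holds on all of $[0,R]\times[0,1]$, with a larger $C$.

The right hand side of (15) is at most $1+(\varepsilon+C\sqrt\varepsilon)(\log T)^\alpha/\kappa$. For small $\varepsilon$ and large $T$, this is possible only on the exceptional event of theorem 3.2, applied with $C\kappa$ in place of $\kappa$. □

To attain (2) we must also regulate the time spent outside $[-A,A]$. For this we assume that

$$0<\inf\sigma\le\sup\sigma<\infty\qquad\text{and}\qquad\limsup_{|x|\to\infty}\ \operatorname{sgn}(x)b(x)<0. \tag{16}$$

**Lemma 5.2.** *Let $dZ=a\,dt+\eta\,dW$ with $\eta$ bounded. Suppose that for some $\theta>0$ and $z_0\ge0$ we have $\operatorname{sgn}(Z_t)a_t\le-\theta\eta_t^2$ whenever $|Z_t|>z_0$. Then $\limsup|Z_t|/\log t\le2/\theta$ almost surely.*

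*Proof.* The function $F(z)=\cosh(\theta(|z|-z_0)^+)$ has a locally Lipschitz derivative. By Itô's formula, the drift of $F(Z)$ is at most $\theta^2\eta^2/2\le C$. Optional stopping gives

$$\mathrm P\Big(\sup_{s\le t}F(Z_s)\ge t^2\ \Big|\ Z_0\Big)\le\frac{F(Z_0)+Ct}{t^2}.$$

Apply the Borel-Cantelli lemma along $t=2^i$. □

**Theorem 5.3.** *Assume (16). There is a $C=C(b,\sigma,A)$ with the following property. For every $1\le p\le\infty$, every $0<\kappa\le1$ and every initial law, there is a controlled diffusion, with $u$ a functional of the past of $X$, such that almost surely*

$$\|u\|_p\le\kappa,\qquad\limsup_{t\to\infty}\frac{t\Delta_t}{(\log t)^{\alpha(p)}}\le\frac C\kappa,\qquad|X_t|=O(\log t).$$

*Proof.* It suffices to treat $p\in\{1,\infty\}$. Write $\alpha=\alpha(p)$ and $\kappa'=\varepsilon\kappa$, where $\varepsilon=\varepsilon(b,\sigma,A)\le1/16$ is small.

*Step 1: the control inside the interval.* Put $t_0=0$ and $t_i=2^{2^i}$ for $i\ge1$. We start afresh in each epoch $[t_{i-1},t_i)$. In this step and in step 3, time and the quantities $\Lambda$, $m$, $O$ and $B$ refer to the path in the current epoch. By (4),

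$$m_t\le\frac t{\rho\,\mu[-A,A]}. \tag{17}$$

Let $R=t_i^2$, and let $U$ be given by theorem 4.3 for $p$, $\kappa'$ and $R$. Extend it by zero to $r<0$. Put $D=\lceil C_3(\log R)^\alpha/\kappa'\rceil$, with a large absolute constant $C_3$. Let $\tau$ be the first time at which $O_t=D$, or the end of the epoch if that comes first. While $|X_t|<A$, we use $u_t=\psi(X_t)v_t$ with

$$v_t=U\big(\Lambda_t(Y_t)-D-1,\ Y_t\big)\,1_{\{t<\tau\}}. \tag{18}$$

In the finitely many epochs where $R$ is too small for theorem 4.3, we take $v_t=0$ instead.

This definition is not circular. Before $\tau$ the first argument in (18) is less than $\lfloor m_t\rfloor$, so by causality $v_t$ uses the sheet only on $[0,\lfloor m_t\rfloor]\times[0,1]$. Let $T_r$ be the time at which $m$ reaches the integer $r$. As in lemma 2.1, the sheet on $[0,r]\times[0,1]$ is given by integrals over $[0,T_r]$ with respect to $dM=dY-v\,d\langle Y\rangle$. Induction on $r$ thus defines $v$ on $[T_r,T_{r+1})$ as a functional of the past of $X$.

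*Step 2: the control outside the interval.* Let $g$ be the continuous function that vanishes on $[-A,A]$ and satisfies

$$g'(x)=-\frac{2\mu(x,\infty)}{\sigma^2(x)\pi(x)}\quad(x>A),\qquad g'(x)=\frac{2\mu(-\infty,x)}{\sigma^2(x)\pi(x)}\quad(x<-A).$$

We set $g'(\pm A)=0$. By (3) and (16) we have $(\sigma^2\pi)(z)\le(\sigma^2\pi)(x)e^{-c(z-x)}$ for $z\ge x$ and $x$ large, and similarly on the left. So $g'$ is bounded. While $|X_t|\ge A$, we use

$$u_t=-\kappa'\operatorname{sgn}\big(Z_tg'(X_t)\big),\qquad Z_t=\int_0^tg'(X_s)\,\big(dX_s-b(X_s)\,ds\big).$$

We have now defined $u$ on path space, under the law of the uncontrolled diffusion, and it is bounded on each epoch. Girsanov's theorem gives a consistent family of equivalent laws on the intervals $[0,t_i]$, and hence a solution of (1) with this control (see Karatzas and Shreve (1991), section 3.5). From now on we work with this solution. By section 2, the field $B$ of each epoch is a Brownian sheet.

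*Step 3: one epoch.* We first check the size of the control. For $p=\infty$ it is clear that $|u|\le C\kappa'$. For $p=1$, the relations (5), (18) and (17) give

$$\int_0^t|u_s|1_{\{|X_s|<A\}}\,ds\le C\int_0^{m_t}\int_0^1|U|\le C\kappa't .$$

Outside the interval $|u|\le\kappa'$. In both cases we get $\|u\|_p\le\kappa$ if $\varepsilon$ is small.

Let $i$ be large, and suppose that the bounds of lemma 2.3 and theorem 4.3 hold. This has probability at least $1-2/R$. Take $t\le\tau$ and $r=\lfloor m_t\rfloor$. Then $r\le R$ by (17), and $r\le\Lambda_t\le r+D+1$ on $[0,1]$. By (5),

$$\int_0^t1_{(0,y]}(Y)v\,d\langle M\rangle=\int_0^y\int_0^{(\Lambda_t(z)-D-1)^+}U(r',z)\,dr'\,dz .$$

Since $\int_0^1|U(r',z)|\,dz\le\kappa'$ for every $r'$, this differs from $V(r,y)$ by at most $\kappa'(D+1)$. Lemma 2.1 now shows that

$$O_t\le4\Big(1+\frac C{\kappa'}(\log R)^\alpha+C\sqrt{(D+1)\log R}+\kappa'(D+1)\Big).$$

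Because $\kappa'\le1/16$, the right hand side is less than $D$ if $C_3$ is large. Taking $t=\tau$, we see that $O$ does not reach $D$ during the epoch.

*Step 4: conclusion.* We return to the original time scale. By the Borel-Cantelli lemma, the bound of step 3 holds in all but finitely many epochs. Oscillations are subadditive, and $\log t_i$ doubles from one epoch to the next. Hence almost surely

$$\limsup_{t\to\infty}\frac{O_t}{(\log t)^\alpha}\le\frac C{\kappa'}. \tag{19}$$

Put $\ell_t=t\pi_t/\pi$. By (4), the oscillation of $\ell_t$ on $[-A,A]$ is $\rho O_t$. Outside this interval we have $bg'+\frac12\sigma^2g''=1$, by (3). The Itô-Tanaka formula, with the jumps of $g'$ at $\pm A$, gives

$$g(X_t)-g(X_0)-Z_t=\int_0^t1_{\{|X_s|>A\}}\,ds-\mu(A,\infty)\ell_t(A)-\mu(-\infty,-A)\ell_t(-A).$$

The right hand side equals $t-\int\ell_t\,d\mu_A$, where the probability measure $\mu_A$ is the image of $\mu$ under the projection onto $[-A,A]$. It follows that

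$$\sup_{|x|\le A}|\ell_t(x)-t|\le\rho O_t+|Z_t|+C|X_t-X_0|. \tag{20}$$

With the bounded process $\eta=(g'\sigma)(X)$ we have $dZ=\eta\,dW-\kappa'\operatorname{sgn}(Z)|\eta|\,dt$. So lemma 5.2 gives $\limsup|Z_t|/\log t\le C/\kappa'$. For small $\varepsilon$, condition (16) shows that the lemma also applies to $X$, with $\theta$ depending only on $b$ and $\sigma$. Thus $\limsup|X_t|/\log t\le C$. Since $t\Delta_t=\sup_{|x|\le A}\pi(x)|\ell_t(x)-t|$, the theorem follows from (19) and (20). □

## 6 Applications

The controls of theorem 5.3 are built from $b$ and $\sigma$. The following results therefore concern the simulation of a given model.

### 6.1 Kernel estimators

For a compactly supported probability density $K$ and positive bandwidths $h_t\to0$, let

$$\hat\pi_t(x)=\frac1{th_t}\int_0^tK\Big(\frac{X_s-x}{h_t}\Big)\,ds .$$

**Theorem 6.1.** *Assume (16), and use the control of theorem 5.3 with $A+1$ in place of $A$. Then almost surely*

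$$\sup_{|x|\le A}|\hat\pi_t(x)-\pi(x)|=O\Big(\frac{(\log t)^{\alpha(p)}}t+h_t\Big).$$

*Proof.* We have $\hat\pi_t(x)=\int K(z)\pi_t(x+h_tz)\,dz$. For large $t$, all the points $x+h_tz$ involved lie in $[-A-1,A+1]$. Apply theorem 5.3 and the local Lipschitz property of $\pi$. □

### 6.2 Other estimators

Kutoyants (1997) proposed the estimator

$$\tilde\pi_t(x)=\frac2{t\sigma^2(x)}\int_0^t1_{(-\infty,x]}(X_s)\,dX_s,$$

of which we take the continuous version.

**Theorem 6.2.** *Assume (16), and use the control of theorem 5.3. Then almost surely $\sup_{|x|\le A}|\tilde\pi_t(x)-\pi(x)|=O((\log t)^{\alpha(p)}/t)$.*

*Proof.* By the Tanaka-Meyer formula, $|\tilde\pi_t(x)-\pi_t(x)|\le2|X_t-X_0|/(t\sigma^2(x))$. By theorem 5.3 this is $O((\log t)/t)$. □

Finally, the occupation formula shows that

$$\Delta_t=\sup_f\Big|\frac1t\int_0^tf(X_s)\,ds-\int f\,d\mu\Big|,$$

where $f$ ranges over the Borel functions that vanish outside $[-A,A]$ and satisfy $\int|f(x)|\,dx\le1$. Under (16), theorems 5.1 and 5.3 therefore identify (2) as the optimal almost sure rate for the worst-case integration error over this class, with no smoothness required of $f$.
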